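# Rank-score inference on multiple quantiles beyond the location-scale model

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed rank-score tests for several quantile levels take their critical values from a Brownian bridge, a limit derived in a location-scale model. Holm's correction needs only that each single-level test be valid. We study the closed test in two settings where the single-level tests remain valid but the bridge limit fails. With linear quantiles and arbitrary heteroscedasticity, we prove that the bridge is extremal: its absolute values dominate those of the limiting scores in the supermodular order. Chi-squared and maximum statistics are then never conservative, and their familywise error rate can approach that of unadjusted independent tests. Diagonal weighting matrices control the error rate at 5% for every grid in $[0.025,0.975]$. With a randomized covariate and a misspecified nuisance model, we prove that the residual signs can have any fully supported joint law with the correct margins. Diagonal weighting then inflates the familywise error rate by at most an absolute constant, whatever the number of levels. The sharp factor as the significance level tends to zero is two.

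## 1 Introduction

Quantile regressions are fitted at several levels because a covariate may act on only one part of a distribution. A drug may lower high blood pressure and leave low and central values unchanged. A genetic variant may affect a single tail of a trait. Locating such effects requires a multiple testing procedure that remains valid when some hypotheses are true and others are false.

De Santis, Vesely and Andreella (2025) address this problem by closed testing. Their local tests are quadratic forms in the rank-score statistics at $K$ levels, weighted by an inverse covariance matrix or by another matrix, usually the identity. The critical values come from the Brownian bridge limit of Gutenbrunner and Jurečková (1992). Within a location-scale model, the procedure needs no more assumptions than the Bonferroni and Holm corrections, and it is usually more powerful in their simulations.

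That model, however, excludes the configurations described above. Its coefficient of interest is $\beta(\tau)=\beta+\theta F^{-1}(\tau)$, so if two of the hypotheses $\beta(\tau_j)=0$ are true, all of them are. The model also requires a correctly specified nuisance part, which single-level rank-score tests do not need when the covariate is randomized. We therefore ask: **when every single-level test is valid, which joint laws can the rank-score statistics have, and which weighting matrices still protect the familywise error rate (FWER)?**

Sandwich covariances across quantile levels are well known (Koenker, 2005; Angrist et al., 2006), as is the fact that misspecified quantile curves can cross (Chernozhukov et al., 2010). The bridge covariance nevertheless remains standard for multi-level rank-score tests, including the genetic association tests of Song et al. (2017) and Jiang and Wang (2026). We know of no result on the direction or the size of the resulting error.

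Our answer rests on three results. Theorem 2 shows that, with linear quantiles, the two-sided statistics are less dependent than under the bridge, in the supermodular order. Theorem 4 shows that under misspecification the residual signs are essentially unconstrained beyond their margins. Theorem 5 compares the tails of Gaussian quadratic forms when only their cumulants are ordered. Theorems 3 and 6 give the conclusions for closed testing. The identity weighting, which was proposed for its power, turns out to be far more robust than the inverse-covariance weighting.

The closest precedents of Theorem 2 are the following. Müller and Scarsini (2000) order Gaussian vectors by their covariances, but this order does not pass to absolute values. Šidák (1968) and Royen (2014) compare probabilities of symmetric rectangles when the correlations are shrunk according to a one-factor or a two-block pattern. We use the Markov property of the bridge to allow shrinkage by any correlation matrix, and to cover all supermodular functions.

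Section 2 states the assumptions and the limit law, and Section 3 defines the closed tests. Section 4 treats heteroscedasticity, while Section 5 treats misspecification. Section 6 gives a numerical illustration, and Section 7 discusses the scope of the results.

## 2 Setting

We observe $n$ independent copies of $(Y,x,z)$. The covariate of interest $x$ is scalar, and the first element of $z\in\mathbb R^p$ equals 1. The levels $0<\tau_1<\dots<\tau_K<1$, with $K\ge2$, are fixed as $n\to\infty$.

**Assumption 1.** The vector $(x,z)$ is bounded and has a nonsingular second-moment matrix. The conditional density $f(y\mid x,z)$ exists, is bounded, and is continuous in $y$.

**Assumption 2.** For each $j$ there is $\gamma_j\in\mathbb R^p$ such that $E(z\psi_j)=0$ and $J_j=E(f_jzz^\top)$ is positive definite, where
$$\omega_j=\mathbf 1\{Y\le z^\top\gamma_j\},\qquad \psi_j=\tau_j-\omega_j,\qquad f_j=f(z^\top\gamma_j\mid x,z).$$

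Thus $\gamma_j$ is the population quantile regression of $Y$ on $z$. The hypothesis $H_0^j$ is $E(x\psi_j)=0$, which says that adding $x$ to this regression gives $\beta(\tau_j)=0$. Let $\mathcal K_0$ be the set of true hypotheses, and put
$$d_j=x-z^\top J_j^{-1}E(f_jzx),\qquad V_j=E(d_j^2)>0.$$

**Assumption 3.** For $j\in\mathcal K_0$, the estimator $\hat V_j$ converges in probability to $V_j$.

Assumption 3 is what the single-level test needs. It can be met, for example, with kernel estimators of $J_j$ and $E(f_jzx)$ (Koenker, 2005, Section 3.4).

Let $\hat a_i(\tau)$ be the regression rank-scores of $Y$ on $z$, and let $\hat b_i(\tau)=\hat a_i(\tau)-(1-\tau)$. We standardize each level separately:
$$S_{nj}=(n\hat V_j)^{-1/2}\sum_{i=1}^n x_i\hat b_i(\tau_j).$$
In the location-scale model all the $V_j$ coincide, so this agrees asymptotically with the common standardization of De Santis et al. (2025). We consider two other models.

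- **Model L.** For each $j\in\mathcal K_0$, $\operatorname{pr}(Y\le z^\top\gamma_j\mid x,z)=\tau_j$. The heteroscedasticity is unrestricted.
- **Model I.** The covariate $x$ is independent of $(Y,z)$, as for a randomized treatment with no effect. All the hypotheses are true, and the quantiles of $Y$ need not be linear in $z$.

Write $\Delta$ for the bridge covariance, with entries $\delta_{j\ell}=\min(\tau_j,\tau_\ell)-\tau_j\tau_\ell$, and write $\circ$ for the entrywise product. The following limit is a standard calculation.

**Theorem 1.** *Under Assumptions 1–3, $(S_{nj})_{j\in\mathcal K_0}$ converges in distribution to $S\sim\mathcal N(0,\Sigma)$. In Model L,*
$$\Sigma=\Delta\circ R,\qquad R_{j\ell}=E(d_jd_\ell)/(V_jV_\ell)^{1/2}.$$
*In Model I, $\Sigma=\operatorname{cov}(\omega_1,\dots,\omega_K)$.*

*Proof.* The rank-scores satisfy $\sum_i z_i\hat b_i(\tau_j)=0$, so $x$ can be replaced by $d_j$ in $S_{nj}$. Almost surely, $\hat b_i(\tau_j)=\tau_j-\mathbf 1\{Y_i\le z_i^\top\hat\gamma_j\}$ for all but at most $p$ units. Here $\hat\gamma_j$ is the sample regression quantile, and $\hat\gamma_j-\gamma_j=O_p(n^{-1/2})$ by the usual convexity argument.

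The functions $d_j(\tau_j-\mathbf 1\{Y\le z^\top\gamma\})$ form a Donsker class and are $L_2$-continuous in $\gamma$. At $\gamma_j$ their mean is zero, and its gradient is $-E(f_jd_jz)=0$. Hence $S_{nj}$ is asymptotically linear with influence function $V_j^{-1/2}d_j\psi_j$.

In Model L, $\omega_j=\mathbf 1\{U\le\tau_j\}$ almost surely, where the conditional probability transform $U$ of $Y$ is uniform and independent of $(x,z)$. In Model I, $d_j=x-E(x)$ is independent of $\omega$. The two formulas follow. ∎

In both models $\Sigma_{jj}=\delta_{jj}$. Each single-level test is therefore asymptotically exact, and Holm's correction is valid. Assumptions 1–3 remain in force throughout.

## 3 Closed testing with bridge critical values

Closed testing rejects $H_0^j$ when a local test rejects every intersection hypothesis whose index set $\mathcal C$ contains $j$ (Marcus et al., 1976). We consider three local statistics, written here in terms of the limit $S$:
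$$S_{\mathcal C}^\top\Delta_{\mathcal C}^{-1}S_{\mathcal C},\qquad \sum_{j\in\mathcal C}b_jS_j^2,\qquad \max_{j\in\mathcal C}S_j^2/\delta_{jj}.$$
We call them the *chi-squared*, *diagonal* and *maximum* statistics. The weights $b_j>0$ are fixed, and $B=\operatorname{diag}(b_j)$. The first two statistics cover the weighting matrices used by De Santis et al. (2025), and the third is the usual supremum-type alternative.

Each statistic is compared with its upper $\alpha$-quantile $q_{\mathcal C}$ under $S^*\sim\mathcal N(0,\Delta)$. For a singleton, all three tests reject when $S_j^2/\delta_{jj}>c_\alpha$, the upper $\alpha$-quantile of $\chi_1^2$.

Sizes and error rates below are upper limits as $n\to\infty$, and the FWER refers to the individual hypotheses. When all hypotheses are true, these quantities can be computed from $S$, because each statistic has a continuous law. The FWER is at most the size of the local test for $\mathcal K_0$. By Šidák's (1967) inequality it is also at most $1-(1-\alpha)^K$, the error rate of $K$ independent unadjusted tests.

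**Lemma 1.** *Consider a sequence of models in which all $K$ hypotheses are true, all levels tend to $1/2$, and $\Sigma\to I_K/4$. The FWER of the closed chi-squared and maximum tests tends to $1-(1-\alpha)^K$.*

*Proof.* If $\mathcal C$ contains $j\ne\ell$, the Cauchy–Schwarz inequality gives
$$S_{\mathcal C}^\top\Delta_{\mathcal C}^{-1}S_{\mathcal C}\ge (S_j-S_\ell)^2/|\tau_j-\tau_\ell|,$$
which diverges in probability. Only the singleton tests then matter. For the maximum statistic, all correlations of $S^*$ tend to 1, so every $q_{\mathcal C}$ tends to $c_\alpha$. In both cases the limit consists of $K$ independent unadjusted tests. ∎

## 4 Linear quantiles with arbitrary heteroscedasticity

In Model L the matrix $R$ is a correlation matrix. It equals $\mathbf 1\mathbf 1^\top$ in the location-scale model, but in general it can be far from this value.

**Lemma 2.** *Let $u_1,\dots,u_K\in\mathbb R^{p+1}$ be unit vectors with positive entries. There is a model with linear conditional quantiles at every level, in which all $K$ hypotheses are true and $R_{j\ell}=u_j^\top u_\ell$.*

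*Proof.* Take equally likely groups $r=0,\dots,p$, with $z=(1,r,\dots,r^{p-1})^\top$ and $x=r^p$. This design is saturated, so all conditional quantiles are linear. Give the groups common quantiles at $\tau_1,\dots,\tau_K$. Their densities $f_j(r)>0$ at these points can be chosen freely.

The vectors orthogonal to the columns of $z$ are the multiples of $\kappa_r=(-1)^{p-r}\binom pr$. Hence $E(f_jd_jz)=0$ forces $d_j(r)=t_j\kappa_r/f_j(r)$ for some scalar $t_j$. This scalar is positive because $\sum_r\kappa_rd_j(r)=\sum_r\kappa_rr^p=p!$. Choosing $f_j(r)=|\kappa_r|/u_{jr}$ gives the claim. ∎

A function $\phi$ is *supermodular* if $\phi(y\vee y')+\phi(y\wedge y')\ge\phi(y)+\phi(y')$, with coordinatewise maxima and minima. We use the following inequality of Lorentz (1953); see also Tchen (1980). If $\phi$ is bounded, continuous and supermodular, and $X_j$ has quantile function $G_j$, then
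$$E\phi(X_1,\dots,X_k)\le\int_0^1\phi\{G_1(v),\dots,G_k(v)\}\,dv. \tag{1}$$

**Theorem 2.** *Let $R$ be any $k\times k$ correlation matrix, $S\sim\mathcal N(0,\Delta\circ R)$ and $S^*\sim\mathcal N(0,\Delta)$. For every bounded, continuous, supermodular $\phi$ on $[0,\infty)^k$,*
$$E\phi(|S_1|,\dots,|S_k|)\le E\phi(|S_1^*|,\dots,|S_k^*|).$$

The proof represents each $|S_j|$ as the endpoint of its own Markov chain and shows that the synchronous coupling of these chains is extremal. The backward induction is borrowed from causal optimal transport (Rüschendorf, 1985; Backhoff et al., 2017).

*Proof.* Write $R_{j\ell}=u_j^\top u_\ell$ with unit vectors $u_j\in\mathbb R^k$. Let $W$ be a vector of $k$ independent Brownian bridges. We may take $S_j=u_j^\top W(\tau_j)$. With $\tau_0=0$,
$$W(\tau_t)=a_tW(\tau_{t-1})+\sigma_tN_t,\qquad a_t=\frac{1-\tau_t}{1-\tau_{t-1}},\qquad\sigma_t^2=a_t(\tau_t-\tau_{t-1}),$$
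where the $N_t$ are independent standard normal vectors. Let $\mathcal F_t$ be generated by $N_1,\dots,N_t$, and define
$$\zeta_{tj}=\bigl|u_j^\top W(\tau_{\min(t,j)})\bigr|,\qquad t=0,\dots,k.$$
Then $\zeta_0=0$ and $\zeta_k=(|S_1|,\dots,|S_k|)$.

For $y\ge0$ and $t\le j$, let $G_{tj}(y,\cdot)$ be the quantile function of $|a_ty+\sigma_tZ|$, where $Z$ is standard normal. For $t>j$, let $G_{tj}(y,v)=y$. By the symmetry of $Z$, the conditional quantile function of $\zeta_{tj}$ given $\mathcal F_{t-1}$ is $G_{tj}(\zeta_{t-1,j},\cdot)$. Moreover, $G_{tj}(y,v)$ is continuous in $y$. It is nondecreasing in $y$ because $\operatorname{pr}(|a_ty+\sigma_tZ|\le c)$ is nonincreasing in $y\ge0$.

Set $\phi_k=\phi$ and, recursively,
$$\phi_{t-1}(y_1,\dots,y_k)=\int_0^1\phi_t\{G_{t1}(y_1,v),\dots,G_{tk}(y_k,v)\}\,dv.$$
Nondecreasing maps of the separate coordinates preserve supermodularity, and so does integration. Each $\phi_t$ is therefore bounded, continuous and supermodular. Applying (1) conditionally gives
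$$E\{\phi_t(\zeta_t)\mid\mathcal F_{t-1}\}\le\phi_{t-1}(\zeta_{t-1}). \tag{2}$$
Thus $E\phi(\zeta_k)\le\phi_0(0)$, and this bound does not depend on $R$.

If all the $u_j$ are equal, then $S$ has the law of $S^*$. In that case the coordinates $j\ge t$ of $\zeta_t$ coincide, as do those of $\zeta_{t-1}$, and the other coordinates are $\mathcal F_{t-1}$-measurable. So (2) is an equality at each step, and $\phi_0(0)=E\phi(|S_1^*|,\dots,|S_k^*|)$. ∎

The theorem fails if $\Delta$ is replaced by an arbitrary covariance matrix. For standard normal variables with correlations $\rho_{12}=3/4$ and $\rho_{13}=-\rho_{23}=1/4$, we have $E(Z_1^2Z_2^2Z_3^2)=2$. Making $Z_3$ independent of the others is an entrywise product with a correlation matrix, and it raises this moment to $17/8$. Truncating the factors gives a bounded supermodular counterexample.

**Corollary 1.** *In Model L, let $\mathcal C\subseteq\mathcal K_0$ and $T=\sum_{j\in\mathcal C}g_j(|S_j|)$, where the $g_j$ are nonnegative, continuous and nondecreasing. Define $T^*$ in the same way from $S^*$, and suppose $E(T^*)<\infty$. For every $t$,*
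$$E(T-t)_+\le E(T^*-t)_+,\qquad \operatorname{pr}\{T>t+\alpha^{-1}E(T^*-t)_+\}\le\alpha.$$

*Proof.* A convex function of a sum of nondecreasing functions is supermodular. Apply Theorem 2 with each $g_j$ truncated at $N$, and let $N\to\infty$. The second claim is Markov's inequality. ∎

Any such sum of transformed two-sided $p$-values thus gives a valid local test, with the expected shortfall of $T^*$ as its critical value. For Fisher's combination, subadditivity of expected shortfall shows that this test is at least as powerful as multiplying the geometric mean by $e$, the usual rule under arbitrary dependence (Vovk and Wang, 2020).

We now return to the tests of Section 3, with their critical values unchanged. We need two published results on majorization, denoted $\prec$.

- If $M$ is positive semidefinite and $R$ is a correlation matrix, the eigenvalues of $M\circ R$ are majorized by those of $M$ (Bapat and Sunder, 1985).
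- Write $Q_\lambda=\sum_i\lambda_iZ_i^2$ for nonnegative weights and independent standard normal $Z_i$. Then (Bakirov, 1995; Roosta-Khorasani and Székely, 2015, Theorem 1)
$$\mu\prec\lambda,\quad q\ge2\textstyle\sum_i\lambda_i\quad\Longrightarrow\quad\operatorname{pr}(Q_\mu>q)\le\operatorname{pr}(Q_\lambda>q). \tag{3}$$

**Theorem 3.** *Consider Model L and $\alpha\in(0,1)$.*

*(i) For every nonempty $\mathcal C\subseteq\mathcal K_0$, the chi-squared and maximum tests have size at least $\alpha$. The chi-squared test has size exactly $\alpha$ only if $R_{\mathcal C}=\mathbf 1\mathbf 1^\top$.*

*(ii) For both closed tests, the supremum of the FWER over models and grids of $K$ levels is $1-(1-\alpha)^K$.*

*(iii) Every closed diagonal test controls the FWER strongly at level $\alpha$, for any $K$, provided that*
$$c_\alpha\ge2+\frac14\log\frac{\tau_K(1-\tau_1)}{\tau_1(1-\tau_K)}. \tag{4}$$

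*Proof.* We omit the subscript $\mathcal C$.

(i) The acceptance indicator of the maximum test is a bounded limit of products of nonnegative, continuous, nonincreasing functions of the $|S_j|$. Such products are supermodular. By Theorem 2, the acceptance probability is at most $1-\alpha$.

The chi-squared statistic has the law of $Q_\mu$, where the $\mu_i$ are the eigenvalues of $\Delta^{-1}(\Delta\circ R)$. Oppenheim's inequality $\det(\Delta\circ R)\ge\det\Delta$ gives $\prod_i\mu_i\ge1$. The ellipsoid $\{v:\sum_i\mu_iv_i^2\le q\}$ therefore has no more volume than the ball $\{v:\|v\|^2\le q\}$. The standard normal density is strictly decreasing in $\|v\|$, so the ellipsoid has strictly smaller probability unless it is that ball. This step is the inequality of Okamoto (1960). Equality requires $\Delta\circ R=\Delta$, and all entries of $\Delta$ are positive.

(ii) In Lemma 2 take $p=K-1$ and let the $u_j$ approach the coordinate vectors. Let the levels tend to $1/2$ and apply Lemma 1.

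(iii) Put $M=B^{1/2}\Delta B^{1/2}$, scaled to have trace 1, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Since $B$ is diagonal, $B^{1/2}\Sigma B^{1/2}=M\circ R$. The statistic thus has the law of $Q_\mu$ with $\mu\prec\lambda$. By (3), it suffices to show that $q\ge2$.

Let $s_j=\frac12\log\{\tau_j/(1-\tau_j)\}$, $L=s_K-s_1$ and $w_j=M_{jj}$. The correlations of the bridge are $e^{-|s_j-s_\ell|}$. Evaluating $M$ at the unit vector $(w_j^{1/2})$ gives
$$\lambda_1\ge\mathcal E:=\sum_{j,\ell}w_jw_\ell e^{-|s_j-s_\ell|}.$$
Let $\nu$ be Lebesgue measure on $[s_1,s_K]$ plus a unit mass at each endpoint. Its total mass is $2+L$, and $\int e^{-|s-t|}\,d\nu(t)=2$ for every $s\in[s_1,s_K]$. The Cauchy–Schwarz inequality for this positive definite kernel gives $4\le\mathcal E\cdot2(2+L)$. Hence $1/\lambda_1\le1+L/2$.

Now replace all weights other than $\lambda_1$ by $N$ equal weights with the same total. For large $N$ the new vector is majorized by $\lambda$, padded with zeros. Applying (3) at $q=2$ and letting $N\to\infty$ yields
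$$\operatorname{pr}(Q_\lambda>2)\ge\operatorname{pr}(\lambda_1Z_1^2+1-\lambda_1>2)\ge\operatorname{pr}(Z_1^2>2+L/2)\ge\alpha,$$
where the last step is (4). Thus $q\ge2$. ∎

At $\alpha=0.05$, condition (4) holds for every grid in $[0.025,0.975]$, since $2+\frac12\log39=3.832<3.841$. This range contains all the grids mentioned by De Santis et al. (2025). At $\alpha=0.01$ the condition holds on $[10^{-4},1-10^{-4}]$. In all other cases, the proof shows that the critical values $\max\{q_{\mathcal C},2\sum_{j\in\mathcal C}b_j\delta_{jj}\}$ are valid.

## 5 Randomized covariates with a misspecified nuisance model

In Model I, Theorem 1 gives, for $j<\ell$,
$$\Sigma_{j\ell}=\delta_{j\ell}-\pi_{j\ell},\qquad\pi_{j\ell}=\operatorname{pr}(z^\top\gamma_\ell<Y\le z^\top\gamma_j). \tag{5}$$
The bridge limit therefore holds exactly when no probability lies between crossed quantile hyperplanes. All $K$ hyperplanes are fitted to the same response, which might be expected to restrict their crossing. The next result shows that it does not.

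**Theorem 4.** *Let $P$ be any law on $\{0,1\}^K$ with full support and means $\tau_1,\dots,\tau_K$. There is an instance of Model I with $p=K$ in which $\omega$ has law $P$. No smaller $p$ is possible.*

*Proof.* Let $P^*$ be the law of $(\mathbf 1\{U\le\tau_j\})_j$ for uniform $U$. For small $\eta>0$ we can write $P=(1-\eta)P'+\eta P^*$, where $P'$ has full support and the same means. We take $z=(1,z_2,\dots,z_K)^\top$, and we define the $\gamma_j$ by $z^\top\gamma_1=0$ and $z^\top\gamma_\ell=z_\ell$ for $\ell\ge2$. The law of $(Y,z)$ will be a mixture of two components, each satisfying $E(z\psi_j)=0$ for all $j$.

For the first component, set
$$\epsilon_{j\ell}=\frac{(\tau_j-\tau_\ell)^2}{(1-\tau_\ell)^2+\tau_\ell^2}.$$
Then $\epsilon_{\ell\ell}=0$, and $0<\epsilon_{j\ell}<1$ for $j\ne\ell$. Let $\nu_\ell$ be the product law on $\{0,1\}^K$ with means $\epsilon_{1\ell},\dots,\epsilon_{K\ell}$, and define
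$$r_\ell(v)=\frac{(1-\tau_\ell)^2\nu_\ell(v)-\tau_\ell^2\nu_\ell(\mathbf 1-v)}{P'(v)},\qquad v\in\{0,1\}^K.$$
This is positive when $v_\ell=0$ and negative when $v_\ell=1$. For $v\sim P'$,
$$E\{r_\ell(v)(\tau_j-v_j)\}=(1-\tau_\ell)^2(\tau_j-\epsilon_{j\ell})+\tau_\ell^2(1-\tau_j-\epsilon_{j\ell})=\tau_j(1-\tau_j), \tag{6}$$
which does not depend on $\ell$.

Put $z_\ell=r_1(v)-r_\ell(v)$ and $Y=r_1(v)+\xi$. Here $\xi$ is independent of $v$, has a continuous density, and satisfies $|\xi|<\min_{\ell,v}|r_\ell(v)|$. Then $Y-z^\top\gamma_\ell=r_\ell(v)+\xi$, so $\omega=v$. We have $E(\psi_j)=0$ from the means of $P'$, and $E(z_\ell\psi_j)=0$ from (6).

For the second component, let $z$ be uniform on $K$ linearly independent vectors with $0<z_2<\dots<z_K$. Given $z$, let $Y$ have a bounded, positive, continuous density with $\tau_j$th quantile $z^\top\gamma_j$ for every $j$. Then $\omega\sim P^*$ and $E(z\psi_j)=0$.

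Mix the components with weights $1-\eta$ and $\eta$, and add an independent Bernoulli covariate $x$. Since $z$ takes finitely many values, Assumption 1 holds. The second component makes every $J_j$ positive definite, so Assumption 2 holds, and $\omega\sim P$.

Finally, $K$ hyperplanes divide the space $\mathbb R^p$ of $(Y,z_2,\dots,z_p)$ into at most $\sum_{i\le p}\binom Ki$ open cells. This is less than $2^K$ when $p<K$. ∎

Every covariance matrix of Bernoulli variables with the given means is thus a limit of attainable matrices $\Sigma$. For example, a single nonconstant nuisance covariate can bring the correlation between the scores at levels 0.1 and 0.9 arbitrarily close to $-1$, whereas the bridge value is $1/9$.

Majorization is now unavailable, even for levels on the same side of the median. If $\tau_3=\tau_1+\tau_2$, the coupling $\omega_3=\omega_1+\omega_2$ has a singular covariance matrix, whose eigenvalues cannot be majorized by those of $\Delta$. We use instead a tail comparison under a weaker condition.

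**Theorem 5.** *There is an absolute constant $C_0$ with the following property. If $\mu$ and $\lambda$ are nonzero nonnegative vectors with $\sum_i\mu_i^m\le\sum_i\lambda_i^m$ for $m=1,2,\dots$, then*
$$\operatorname{pr}(Q_\mu>q)\le C_0\operatorname{pr}(Q_\lambda>q)\qquad\text{for all }q.$$

*Proof.* Let $h_\lambda$ be the density of $Q_\lambda$, and let $\epsilon=1/24$. We first establish two facts that hold for any nonzero nonnegative weights.

First, $h_\lambda$ is nonincreasing beyond the mean. It is unimodal (Roosta-Khorasani and Székely, 2015, Theorem 4). Laplace transforms show that $yh_\lambda(y)=\sum_i\lambda_i\tilde h_i(y)$, where $\tilde h_i$ is the density of $Q_\lambda$ plus an independent $\lambda_i\chi_2^2$. Since $\tilde h_i\le\sup h_\lambda$, a positive mode cannot exceed $\sum_i\lambda_i$.

Second, let $X$ be $Q_\lambda$ standardized to mean 0 and variance 1, with density $h$. Its fourth cumulant is at most 12, so $E(X^4)\le15$. Hölder's inequality gives $E|X|\ge15^{-1/2}$, and hence $E(X_+)>3\epsilon$. Splitting this expectation at $\epsilon$ and $1/\epsilon$, and using the first fact, gives
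$$3\epsilon<\epsilon+h(\epsilon)/(2\epsilon^2)+\epsilon.$$
The Cauchy–Schwarz inequality also gives $3\epsilon<\epsilon+\operatorname{pr}(X>\epsilon)^{1/2}$. Therefore
$$h(\epsilon)\ge2\epsilon^3,\qquad\operatorname{pr}(X>\epsilon)\ge4\epsilon^2. \tag{7}$$

For $0\le s<1/(2\max_i\lambda_i)$, the cumulant generating function of $Q_\lambda$ is
$$\Lambda_\lambda(s)=\sum_{m\ge1}\frac{(2s)^m}{2m}\sum_i\lambda_i^m.$$
The hypothesis implies $\Lambda_\mu\le\Lambda_\lambda$ and $\Lambda'_\mu\le\Lambda'_\lambda$ on this interval. The tilted density $h_{\lambda,s}(y)=e^{sy-\Lambda_\lambda(s)}h_\lambda(y)$ is that of the quadratic form with weights $\lambda_i/(1-2s\lambda_i)$. It has mean $\Lambda'_\lambda(s)$ and variance $\sigma^2(s)=\Lambda''_\lambda(s)$.

Let $y_0=\Lambda'_\lambda(0)+\epsilon\sigma(0)$. For any $y\ge y_0$, continuity gives an $s$ with $y=\Lambda'_\lambda(s)+\epsilon\sigma(s)$. By (7),
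$$h_{\lambda,s}(y)\ge2\epsilon^3/\sigma(s).$$
The density $h_{\mu,s}$ is nonincreasing on $[\Lambda'_\mu(s),y]$, an interval of length at least $\epsilon\sigma(s)$. Thus $h_{\mu,s}(y)\le1/\{\epsilon\sigma(s)\}$, and
$$\frac{h_\mu(y)}{h_\lambda(y)}=e^{\Lambda_\mu(s)-\Lambda_\lambda(s)}\,\frac{h_{\mu,s}(y)}{h_{\lambda,s}(y)}\le\frac1{2\epsilon^4}=:C_0.$$
Integration proves the claim for $q\ge y_0$. For $q<y_0$, (7) gives $C_0\operatorname{pr}(Q_\lambda>q)\ge4\epsilon^2C_0\ge1$. ∎

**Theorem 6.** *Consider Model I.*

*(i) For the closed chi-squared and maximum tests, the supremum of the FWER over models and grids of $K$ levels is $1-(1-\alpha)^K$. If some $\pi_{j\ell}>0$, the size of the global chi-squared test divided by $\alpha$ diverges as $\alpha\to0$.*

*(ii) Every closed diagonal test satisfies $\mathrm{FWER}\le2C_0\alpha$, for all $\alpha$, $K$, grids and models.*

*(iii) For each fixed model, grid and diagonal weighting,*
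$$\limsup_{\alpha\to0}\mathrm{FWER}/\alpha\le2.$$
*The value 2 is attained with $B=I_2$. If all levels lie on the same side of the median, the bound is 1.*

*Proof.* (i) Apply Theorem 4 with independent coordinates, and then Lemma 1.

For the second claim, $\Delta^{-1}$ is tridiagonal with off-diagonal entries $-1/(\tau_{j+1}-\tau_j)$. By (5),
$$\operatorname{tr}(\Delta^{-1}\Sigma)=K+2\sum_{j<K}\frac{\pi_{j,j+1}}{\tau_{j+1}-\tau_j}.$$
If every $\pi_{j,j+1}$ vanishes, then $\omega_1\le\dots\le\omega_K$ almost surely, and every $\pi_{j\ell}$ vanishes. So the trace exceeds $K$, and $\Delta^{-1}\Sigma$ has an eigenvalue greater than 1. The claim follows from
$$\log\operatorname{pr}(Q_\lambda>q)\sim-q/(2\max_i\lambda_i),\qquad q\to\infty. \tag{8}$$

(ii) Split the indices into $\{j:\tau_j\le1/2\}$ and $\{j:\tau_j>1/2\}$. An individual hypothesis can be rejected only if the local test rejects the set that contains it. It therefore suffices to bound the sizes of these two local tests.

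Let $\mathcal C$ consist of levels on one side of the median, possibly including the median itself. For $j<\ell$ in $\mathcal C$,
$$-\delta_{j\ell}\le-\min\{\tau_j\tau_\ell,(1-\tau_j)(1-\tau_\ell)\}\le\Sigma_{j\ell}\le\delta_{j\ell}.$$
Put $M=B^{1/2}\Delta B^{1/2}$ and $N=B^{1/2}\Sigma B^{1/2}$, both restricted to $\mathcal C$. Then $|N_{j\ell}|\le M_{j\ell}$. Expanding the traces as sums of products of entries gives $\operatorname{tr}(N^m)\le\operatorname{tr}(M^m)$ for every $m\ge1$. By Theorem 5, the size for $\mathcal C$ is at most $C_0\alpha$.

(iii) Let $v$ be a unit leading eigenvector of $N$. Then
$$\lambda_{\max}(N)=v^\top Nv\le|v|^\top M|v|\le\lambda_{\max}(M).$$
If the two eigenvalues differ, the size for $\mathcal C$ is $o(\alpha)$ by (8). If they are equal, $|v|$ is the Perron vector of $M$ and has positive entries. This forces $N_{j\ell}=\operatorname{sign}(v_jv_\ell)M_{j\ell}$, so $N$ and $M$ have the same eigenvalues and the size is $\alpha$. Both upper bounds follow.

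For attainment, take the levels 0.1 and 0.9 and $B=I_2$. By Theorem 4, the standardized scores $Z_1,Z_2$ can have correlation $-1/2$, which corresponds to $\operatorname{pr}(\omega_1=\omega_2=1)=0.045$. By (8), the critical value for $Z_1^2+Z_2^2$ is $\{10/9+o(1)\}c_\alpha$. Conditionally on $Z_1^2>c_\alpha$, we have $Z_1^2+Z_2^2\ge\{5/4+o_p(1)\}c_\alpha$. Hence $H_0^1$ is rejected with probability $\{1-o(1)\}\alpha$, and so is $H_0^2$. Both are rejected with probability $o(\alpha)$, so $\mathrm{FWER}/\alpha\to2$. ∎

The closure is essential in (ii), because the global diagonal test has no bound of this kind. Take $B=I_2$ and the levels $\tau$ and $1-\tau$. Let $\tau\to0$, and let the correlation of the scores tend to $-1$. The standardized statistic tends to $2\chi_1^2$, while its reference law tends to $\chi_2^2$. The size tends to $\operatorname{pr}\{\chi_1^2>\log(1/\alpha)\}$, which is 0.083 at $\alpha=0.05$ and $\alpha^{1/2+o(1)}$ as $\alpha\to0$.

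## 6 Numerical illustration

The failure in Theorem 3 does not require an extreme design. Consider two equally likely groups with common quantiles at the levels 0.4 and 0.5. Let the ratio of their densities be $\kappa$ at the first common quantile and $1/\kappa$ at the second, as can happen when two distribution functions cross twice. The construction of Lemma 2 gives $R_{12}=2\kappa/(1+\kappa^2)$.

Table 1 reports the limiting sizes of the test for the intersection hypothesis. They are obtained by quadrature from
$$\operatorname{pr}(Q_\mu>q)=\frac2\pi\int_0^{\pi/2}\exp\left\{-\frac{q}{2(\mu_1\cos^2t+\mu_2\sin^2t)}\right\}dt.$$

**Table 1.** Limiting size at $\alpha=0.05$.

| Weighting matrix | $\kappa=1$ | $\kappa=2$ | $\kappa=3$ | $\kappa\to\infty$ |
|---|---|---|---|---|
| $\Delta^{-1}$ | 0.050 | 0.119 | 0.185 | 0.321 |
| $\operatorname{diag}(\Delta)^{-1}$ | 0.050 | 0.043 | 0.037 | 0.028 |

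## 7 Discussion

Outside the location-scale model, the weighting matrix affects validity as well as power. With linear quantiles and condition (4), the closed diagonal test controls the FWER wherever the single-level tests are asymptotically exact. Like Holm's correction, it can be computed from the $K$ unadjusted $p$-values alone. The chi-squared and maximum tests should instead be calibrated with an estimate of the full covariance matrix in Theorem 1. Under a misspecified nuisance model, exact control calls for such an estimate, or for permutation of $x$, even with diagonal weights.

Theorem 2 extends to several covariates of interest. The projections $u_j^\top W$ become projections onto subspaces, whose norms have stochastically increasing noncentral chi transitions, and the proof is otherwise the same.

All the statistical results are asymptotic, with $p$ and $K$ fixed, and those for Model I concern the complete null hypothesis. The value of $C_0$ given by our proof is too large for calibration. Its role is to show that the inflation does not grow with $K$. The best uniform constant in Theorem 6(ii) is at least 2, and we have not determined it.
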